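# Robust distributed linear programming from a single identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives elementary proofs that the saddle-point dynamics of Richert and Cortés solve linear programs in standard form and that their discontinuous dynamics is integral input-to-state stable. Both proofs rest on one identity, the derivative of the squared distance between two trajectories. Convergence follows by testing primal optimality at single instants and dual optimality on time averages. Robustness follows by comparing the disturbed trajectory with the undisturbed one. Neither proof uses an invariance principle, nonsmooth calculus, a second Lyapunov function, or a converse Lyapunov theorem. We also shorten the proof that input-to-state stability is impossible. A separate argument removes the compactness hypothesis from the robustness theorem and gives an exponential rate.

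## I. Introduction

Many coordination problems over networks are linear programs in which each agent owns one variable and sees only the constraints involving it. Richert and Cortés [1] proposed two continuous-time solvers for such programs. The first enforces nonnegativity through an exact penalty with parameter $K$. The second uses a discontinuous projection, needs no parameter, and is distributed. Their main result has two parts. Both dynamics converge to a primal-dual solution [1, Theorem IV.1, Corollaries IV.2 and IV.5]. When the solution set is compact, the discontinuous dynamics is also integral input-to-state stable (iISS) [1, Theorem V.9]. Our aim is to prove both parts with as little machinery as possible.

*Literature review.* Saddle-point dynamics go back to [2]. The convergence proof in [1] relates solutions to saddle points of a penalized Lagrangian, applies the set-valued LaSalle principle, and analyzes the largest weakly invariant set. It then embeds the discontinuous dynamics in the penalized one. Invariance principles also underlie the later treatments of related dynamics in [3]–[5].

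The shortest earlier route to convergence that we know adds the Lagrangian to the squared distance and shows that the sum dissipates the squared velocity. Zeng, Yi, and Hong [6] do this for consensus constraints. Niederländer and Cortés [7] do it for convex programs with a bounded solution set and a strong Slater condition. The method can be adapted to [1]. Besides the squared distance, it needs a chain rule for the nonsmooth Lagrangian, a limiting argument for the set-valued velocity, and a separate proof that equilibria solve the program.

The only proof of the iISS theorem that we know is the original one. It combines Danskin's theorem, a converse Lyapunov theorem, two reparameterizations, and an extension of the Lyapunov criterion for iISS to discontinuous systems.

Several ideas used below are known. Saddle-point operators are monotone [8], and Lemma V.2 is the classical comparison estimate for monotone evolution equations [9]. Goebel [10] applies that theory to saddle-point dynamics, and [11] uses a similar comparison to obtain local input-to-state stability of weakly contracting systems. Time averaging is a standard way to prove convergence of the *averages* of a saddle flow, see e.g. [12]. Recentering the squared distance at a cluster point is the usual Fejér argument, also used in [1]. The error bound in Section V-C is Robinson's [13], and [14] uses error bounds to prove exponential convergence of a different, continuous primal-dual flow.

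*Statement of contributions.* Our first contribution is a convergence proof that treats both dynamics at once and differentiates only the squared distance. The solution set is a Cartesian product, so the two halves of a cluster point can be certified separately. The primal half is certified by the instantaneous dissipation. The dual half is certified by an average over a long window on which the dual variable hardly moves. This dispenses with all three additional ingredients of the Lagrangian method. The proof also shows that the bound on $K$ in [1] must in general be strict.

Our second contribution is a direct proof of the iISS estimate, with unit gain. We complement it with a short proof of the impossibility result [1, Theorem V.4].

Our third contribution, which the first two do not use, is iISS with an exponentially decaying transient for possibly unbounded solution sets. The link-failure model of [1] is not considered.

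*Organization.* Section II collects notation and the results we quote. Section III writes the two dynamics in a common form. Section IV proves convergence, Section V treats disturbances, and Section VI concludes.

## II. Preliminaries

### A. Notation and basic notions

Vector inequalities are componentwise. We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $\|u\|_{\mathcal S}$ for the Euclidean distance from $u$ to a set $\mathcal S$. A function on $[0,\infty)$ is of class $\mathcal K$ if it is continuous, strictly increasing, and vanishes at zero. A function $\beta(r,t)$ is of class $\mathcal{KL}$ if it is of class $\mathcal K$ in $r$ and decreases continuously to zero in $t$.

### B. Quoted results

Apart from elementary analysis and linear programming duality, we quote two results. The convergence proof uses neither. The first only supplies the existence of undisturbed trajectories in Section V. The second is used only for the extension in Section V-C.

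**Theorem II.1 (Existence of solutions [9, Lemme 2.4, Théorème 3.1]).** *Let $C\subseteq\mathbb R^N$ be closed and convex, with normal cone $N_C$. Let $G$ be an affine map with $(u-u')^T(G(u)-G(u'))\ge0$ for all $u,u'$. Then, from every point of $C$, the inclusion $\dot u\in-G(u)-N_C(u)$ has a Lipschitz solution $u:[0,\infty)\to C$.*

**Theorem II.2 (Hoffman's bound [15]).** *If $P=\{y: By\le a\}$ is nonempty, there is $\kappa>0$ such that $\|y\|_P\le\kappa\|\max\{0,By-a\}\|$ for all $y$.*

## III. Problem statement and common formulation

Given $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $c\in\mathbb R^n$, put $s(z)=A^Tz+c$. Consider the linear program and its dual,

$$
\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{-b^Tz: s(z)\ge0\}.
$$

As in [1], the program is assumed feasible with finite optimal value. The primal and dual solution sets $\mathcal X$ and $\mathcal Z$ are then nonempty, closed, and convex. Write $\mathcal S=\mathcal X\times\mathcal Z$. Complementary slackness [16, Chapter 4] states that

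$$
(x,z)\in\mathcal S\iff Ax=b,\quad x\ge0,\quad s(z)\ge0,\quad s(z)^Tx=0. \tag{1}
$$

Fix $K\in[0,\infty]$. Call $\mu\in\mathbb R^n$ *admissible at $x$* if, for every $i$,

$$
0\le\mu_i\le K,\qquad \mu_i=0\ \text{ if }x_i>0,\qquad \mu_i=K\ \text{ if }x_i<0 .
$$

We study the following dynamics, with state $u=(x,z)$ and locally integrable disturbance $w=(w_x,w_z)$:

$$
\begin{aligned}
\dot x&=\mu-c-A^T(z+Ax-b)+w_x,\qquad \mu\text{ admissible at }x,\\
\dot z&=Ax-b+w_z .
\end{aligned}\tag{2}
$$

The state space $\mathcal D$ is $\mathbb R^n\times\mathbb R^m$ if $K<\infty$, and $\mathbb R^n_{\ge0}\times\mathbb R^m$ if $K=\infty$. A *trajectory* is a locally absolutely continuous curve $u:[0,\infty)\to\mathcal D$ satisfying (2) almost everywhere. The first equation determines $\mu(t)$ and shows that it is locally integrable.

Both dynamics of [1] are covered by (2). For $K<\infty$ and $w=0$, it is the saddle-point dynamics of

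$$
c^Tx+z^T(Ax-b)+\tfrac12\|Ax-b\|^2+K\textstyle\sum_i\max\{0,-x_i\}.
$$

The *discontinuous saddle-point dynamics* evolves in $\mathbb R^n_{\ge0}\times\mathbb R^m$ and has the same $z$-equation as (2). With $f=-c-A^T(z+Ax-b)+w_x$, it sets $\dot x_i=f_i$ if $x_i>0$, and $\dot x_i=\max\{0,f_i\}$ if $x_i=0$. In the second case its Filippov solutions satisfy $\dot x_i\in[f_i,\max\{0,f_i\}]$. Hence $\mu=\dot x-f$ is admissible for $K=\infty$, and every such solution is a trajectory of (2) with $K=\infty$.

The next result is the identity on which our proofs rest.

**Lemma III.1 (Distance identity).** *Let $\dot u$ and $\dot u'$ be the velocities given by (2) for $(u,\mu,w)$ and $(u',\mu',w')$. Then*

$$
(u-u')^T(\dot u-\dot u')=-\|A(x-x')\|^2+(x-x')^T(\mu-\mu')+(u-u')^T(w-w'). \tag{3}
$$

*Proof.* Subtract the two copies of (2) and take the inner product with $u-u'$. The terms $-(x-x')^TA^T(z-z')$ and $(z-z')^TA(x-x')$ cancel. ∎

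## IV. Convergence of the saddle-point dynamics

In this section $w=0$, and $\mathcal S$ may be unbounded.

**Theorem IV.1 (Convergence to a primal-dual solution).** *Let $u_*=(x_*,z_*)\in\mathcal S$, $s_*=s(z_*)$, and $V(u)=\frac12\|u-u_*\|^2$.*

*(i) If $K\ge\|s_*\|_\infty$, then $\dot V\le0$ at every state and for every admissible $\mu$.*

*(ii) If $K>\|s_*\|_\infty$, and in particular if $K=\infty$, every trajectory of (2) converges to a point of $\mathcal S$.*

*Proof.* By (1), $s_*$ is admissible at $x_*$ and gives zero velocity at $u_*$. Since $s_*^Tx_*=0$, identity (3) becomes

$$
H:=-\dot V=\|Ax-b\|^2+q(x)+x_*^T\mu, \tag{4}
$$

where

$$
q(x):=(s_*-\mu)^Tx=\sum_{i:\,x_i>0}s_{*i}\,x_i+\sum_{i:\,x_i<0}(K-s_{*i})\,|x_i| .
$$

The last sum is empty if $K=\infty$. The function $q$ is continuous and independent of $\mu$. All three terms in (4) are nonnegative, which proves (i).

For (ii), fix a trajectory. By (i) it is bounded and $\int_0^\infty H\,dt\le V(u(0))$. We can therefore choose times $t_k\to\infty$ at which (4) holds and

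$$
H(t_k)\le\frac1k,\qquad \int_{t_k}^\infty H\,dt\le\frac1{k^3}.
$$

Let $k\to\infty$ along a subsequence for which $u(t_k)$ converges, say to $\bar u=(\bar x,\bar z)$.

*The primal limit is optimal.* Since $H(t_k)\to0$, we have $A\bar x=b$ and $q(\bar x)=0$. As $K>\|s_*\|_\infty$, the latter gives $\bar x\ge0$, and then $s_*^T\bar x=0$. Thus $(\bar x,z_*)$ satisfies (1), so $\bar x\in\mathcal X$.

*The dual limit is optimal.* Let $\langle\cdot\rangle_k$ denote the mean over $[t_k,t_k+k]$. Because $\|\dot z\|^2\le H$, the Cauchy–Schwarz inequality gives $\int_{t_k}^{t_k+k}\|\dot z\|\,dt\le1/k$. Hence $\langle z\rangle_k\to\bar z$. Because the trajectory is bounded, $\langle\dot u\rangle_k=(u(t_k+k)-u(t_k))/k\to0$. Averaging (2) now yields

$$
\langle\mu\rangle_k=\langle\dot x\rangle_k+c+A^T\langle z+\dot z\rangle_k\ \longrightarrow\ s(\bar z).
$$

The inequalities $0\le\mu_i\le K$ and $0\le x_*^T\mu\le H$ survive averaging, and $\langle H\rangle_k\to0$. So $0\le s(\bar z)_i\le K$ for all $i$, and $x_*^Ts(\bar z)=0$. Thus $(x_*,\bar z)$ satisfies (1), so $\bar z\in\mathcal Z$.

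We have shown that $\bar u\in\mathcal X\times\mathcal Z$ and $K\ge\|s(\bar z)\|_\infty$. By (i) with $\bar u$ in place of $u_*$, the distance $\|u(t)-\bar u\|$ is nonincreasing. It tends to zero along a subsequence, so $u(t)\to\bar u$. ∎

**Remark IV.2 (The borderline value of $K$).** Theorem IV.1 and Corollary IV.2 of [1] also allow $K=\|s_*\|_\infty$, but convergence to $\mathcal S$ can fail there. For $\min\{x_1: x_1+x_2=1,\ x\ge0\}$, the only solution is $x_*=(0,1)$, $z_*=0$, and $s_*=(1,0)$. With $K=1$, the infeasible point $x=(-1,2)$, $z=0$ is an equilibrium.

Our proof covers every borderline instance in which all trajectories do converge to $\mathcal S$. Strictness was used only to deduce $\bar x\ge0$ from $A\bar x=b$ and $q(\bar x)=0$. If some $x\not\ge0$ satisfies these two equations, then $s_*$ is admissible at $x$, and $(x,z_*)$ is an equilibrium outside $\mathcal S$. Otherwise the proof applies unchanged. •

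## V. Robustness against disturbances

From now on $K=\infty$. A dynamics with disturbance $w$ is *input-to-state stable* (ISS) with respect to $\mathcal S$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that all trajectories satisfy, for all $t\ge0$,

$$
\|u(t)\|_{\mathcal S}\le\beta(\|u(0)\|_{\mathcal S},t)+\gamma\big(\operatorname{ess\,sup}_{\tau\ge0}\|w(\tau)\|\big).
$$

It is *iISS* if, for some such $\beta,\gamma$ and some unbounded $\alpha\in\mathcal K$,

$$
\alpha(\|u(t)\|_{\mathcal S})\le\beta(\|u(0)\|_{\mathcal S},t)+\int_0^t\gamma(\|w(\tau)\|)\,d\tau .
$$

Compactness of $\mathcal S$ is a standing assumption in [1, Section V]. We state it wherever it is used.

### A. Input-to-state stability is impossible

A single perturbation of the data rules out ISS.

**Theorem V.1 (Failure of ISS).** *Let $\mathcal S$ be compact and let $g=(g_1,g_2):\mathbb R^{n+m}\to\mathbb R^n\times\mathbb R^m$ be surjective. Suppose that, for each constant $\bar w$, every primal-dual solution of the program with cost $c+g_1(\bar w)$ and right-hand side $b+g_2(\bar w)$ is an equilibrium of $\dot u=\Phi(u,\bar w)$. Then $\dot u=\Phi(u,w)$ is not ISS with respect to $\mathcal S$.*

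*Proof.* Choose $\bar w$ with $g(\bar w)=(-c,-b)$. By (1), the perturbed solution set is the cone

$$
\mathcal C=\{x\ge0: Ax=0\}\times\{z: A^Tz\ge0\}.
$$

This cone is not $\{0\}$, by the usual proof of Gordan's alternative. Let $x$ minimize $\|Ax\|^2$ over the unit simplex and put $z=Ax$. Optimality gives $(A^Tz)_i\ge\|z\|^2$ for all $i$. If $z\ne0$, then $(0,z)$ is a nonzero point of $\mathcal C$. If $z=0$, then $(x,0)$ is one.

Applying the ISS estimate to the constant trajectory at $p\in\mathcal C$ and letting $t\to\infty$ gives $\|p\|_{\mathcal S}\le\gamma(\|\bar w\|)$. This is impossible, since $\mathcal C$ is unbounded and $\mathcal S$ is bounded. ∎

A constant disturbance $\bar w$ in (2) has the same effect as replacing $(c,b)$ by

$$
(c-\bar w_x-A^T\bar w_z,\ \ b-\bar w_z). \tag{5}
$$

Theorem V.1 therefore applies to (2).

### B. Integral input-to-state stability

We obtain the iISS estimate directly from the following consequence of (3).

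**Lemma V.2 (Comparison of trajectories).** *Trajectories $u,u'$ of (2) with disturbances $w,w'$ satisfy*

$$
\|u(t)-u'(t)\|\le\|u(0)-u'(0)\|+\int_0^t\|w-w'\|\,d\tau .
$$

*Proof.* Admissibility gives $(x-x')^T(\mu-\mu')=-x^T\mu'-x'^T\mu\le0$. By (3), for each $\varepsilon>0$, the derivative of $(\|u-u'\|^2+\varepsilon)^{1/2}$ is at most $\|w-w'\|$ almost everywhere. Integrate and let $\varepsilon\to0$. ∎

For $w=0$, the dynamics (2) is the inclusion of Theorem II.1 with $C=\mathcal D$ and $G(u)=(c+A^T(z+Ax-b),\,b-Ax)$. Here $(u-u')^T(G(u)-G(u'))=\|A(x-x')\|^2\ge0$. So each $p\in\mathcal D$ starts an undisturbed trajectory $t\mapsto\phi_t(p)$.

By Lemma V.2, this trajectory is unique and each $\phi_t$ is $1$-Lipschitz. Since $\phi_t$ fixes every point of $\mathcal S$, the function $t\mapsto\|\phi_t(p)\|_{\mathcal S}$ is nonincreasing. Comparing any disturbed trajectory $u$ with $t\mapsto\phi_t(u(0))$ gives

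$$
\|u(t)\|_{\mathcal S}\le\|\phi_t(u(0))\|_{\mathcal S}+\int_0^t\|w\|\,d\tau . \tag{6}
$$

**Theorem V.3 (iISS with unit gain).** *If $\mathcal S$ is compact, there is $\beta\in\mathcal{KL}$ such that every trajectory of (2) satisfies*

$$
\|u(t)\|_{\mathcal S}\le\beta(\|u(0)\|_{\mathcal S},t)+\int_0^t\|w\|\,d\tau\qquad\text{for all }t\ge0. \tag{7}
$$

*Proof.* The set $B_r=\{p\in\mathcal D:\|p\|_{\mathcal S}\le r\}$ is compact. By Theorem IV.1, the continuous functions $p\mapsto\|\phi_t(p)\|_{\mathcal S}$ decrease pointwise to zero as $t\to\infty$. By Dini's theorem,

$$
h(r,t):=\max_{p\in B_r}\|\phi_t(p)\|_{\mathcal S}
$$

also decreases to zero. By (6), estimate (7) holds with $\beta(r,t)=h(r,t)+re^{-t}$.

It remains to check that $\beta\in\mathcal{KL}$. The function $h$ is nondecreasing in $r$ and vanishes at $r=0$. It is continuous in $t$, because $(t,p)\mapsto\phi_t(p)$ is continuous and $B_r$ is compact. It is $1$-Lipschitz in $r$, because a point of $B_{r+\delta}$ reaches $B_r$ after moving at most $\delta$ toward its nearest point of $\mathcal S$. The term $re^{-t}$ makes the monotonicity strict. ∎

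Theorems IV.1 and V.3 together prove the main result of [1]. The same comparison gives [1, Corollary V.10] without its compactness hypothesis.

**Corollary V.4 (Disturbances of finite variation).** *Suppose that $\int_0^\infty\|w-\bar w\|\,dt<\infty$ for a constant $\bar w$, and that the program with data (5) has a primal-dual solution. Then every trajectory of (2) converges to such a solution.*

*Proof.* After changing the data as in (5), we may assume $\bar w=0$. For $T\ge0$, Theorem IV.1 gives a limit $p_T=\lim_{t\to\infty}\phi_t(u(T))\in\mathcal S$. By Lemma V.2,

$$
\limsup_{t\to\infty}\|u(t)-p_T\|\le\int_T^\infty\|w\|\,dt .
$$

The right side tends to zero as $T\to\infty$. Hence $u(t)$ is Cauchy, and its limit lies in the closed set $\mathcal S$. ∎

### C. Unbounded solution sets and an exponential rate

In Theorem V.3, compactness served only to construct $\beta$. An explicit estimate removes the need for it. Here, and only here, we borrow the Lagrangian energy of [6], [7].

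**Theorem V.5 (iISS without compactness).** *Whether or not $\mathcal S$ is bounded, there is $\kappa>0$, depending only on $A,b,c$, such that (7) holds with the class $\mathcal{KL}$ function*

$$
\beta(r,t)=2r\,2^{-t/T(r)},\qquad T(r)=1+8\kappa^2(1+r)^2 .
$$

*Proof.* By (6), it suffices to treat $w=0$.

*Error bound.* Following Robinson [13], we first find $\kappa$ such that every velocity $v$ allowed by (2) at a state $u$ satisfies

$$
\min\{1,\|u\|_{\mathcal S}\}\le\kappa\|v\|. \tag{8}
$$

For $I\subseteq\{1,\dots,n\}$, let $P_I$ consist of the pairs $(u,v)$ with $v=(\mu,0)-G(u)$, where $x\ge0$, $\mu\ge0$, $x_i=0$ for $i\in I$, and $\mu_i=0$ for $i\notin I$. These finitely many polyhedra cover all allowed pairs, so it suffices to prove (8) on each of them.

If $P_I$ meets $\{v=0\}$, apply Theorem II.2 to the linear system "$(u,v)\in P_I$, $v=0$". It places every $(u,v)\in P_I$ within $\kappa_I\|v\|$ of some $(u',0)\in P_I$, and $u'\in\mathcal S$ by (1). Otherwise, the projection of $P_I$ onto the $v$-coordinates is a polyhedron that misses the origin. It is closed, so $\|v\|$ is bounded away from zero on $P_I$. This proves (8).

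*Velocity bound.* Fix a trajectory and write $d(t)=\|u(t)\|_{\mathcal S}$. Let $u_*$ be the point of $\mathcal S$ nearest to $u(0)$, and let $s_*$, $V$, and $H$ be as in Section IV. With $e=Ax-b$, define

$$
E=2V+s_*^Tx+(z-z_*)^Te+\tfrac12\|e\|^2 .
$$

Since $|(z-z_*)^Te|\le V+\frac12\|e\|^2$, we have $0\le E\le3V+H$. The gradient of $E-2V$ is $(c+A^T(z+e),\,e)=(\mu-\dot x,\,\dot z)$. Moreover $\mu^T\dot x=0$ almost everywhere, because $\mu_i>0$ only when $x_i$ is at its minimum value, zero. Therefore

$$
\dot E=-2H-\|\dot x\|^2+\|\dot z\|^2\le-\|\dot u\|^2 .
$$

It follows that

$$
\int_1^\infty\|\dot u\|^2dt\le E(1)\le\int_0^1(3V+H)\,dt\le4V(u(0))=2\,d(0)^2. \tag{9}
$$

*Halving the distance.* Suppose $d(0)\le r$. As $d$ is nonincreasing, (8) gives $d\le(1+r)\min\{1,d\}\le\kappa(1+r)\|\dot u\|$ almost everywhere. With $T=T(r)$, estimate (9) yields

$$
(T-1)\,d(T)^2\le\int_1^Td(t)^2\,dt\le2\kappa^2(1+r)^2d(0)^2,
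$$

that is, $d(T)\le d(0)/2$. Restarting at times $T,2T,\dots$ gives $d(t)\le2^{-\lfloor t/T\rfloor}d(0)\le\beta(r,t)$. ∎

## VI. Conclusions

We have derived the convergence and iISS theorems of Richert and Cortés from the single identity (3). Applied to a trajectory and a solution, it gives three nonnegative integrable terms. Two of them certify the primal limit, and the third, after averaging, certifies the dual limit. Applied to a disturbed and an undisturbed trajectory, it gives iISS with unit gain. A further polyhedral estimate shows that compactness is unnecessary for iISS and that the transient decays exponentially. A natural next step is to use this rate to quantify how much communication failure the distributed dynamics can tolerate.
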